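# Reweighted Gradient Matching Is Necessary and Sufficient for Domain Adaptation Regression with Norm-Bounded Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we characterize the pairs of source and target distributions between which a norm-bounded neural network can be transferred. Inputs lie on the unit sphere in any dimension, labels carry Gaussian noise, and source labeling functions may differ from the target one by known amounts. The input distributions are arbitrary. We start from the distribution-informed discrepancy of Wu et al., which compares gated mean gradients of a wide network, and minimize it over nonnegative source gates under a penalty. We prove that the minimax target risk tends to zero if and only if the resulting number $D$ does. The same criterion applies to ReLU networks of every depth and width with $\ell_1$-bounded weights, and to the class of all bounded Lipschitz networks whose first layer has bounded Frobenius norm. It can be checked from unlabeled data, and one polynomial-time algorithm succeeds whenever any algorithm does. For each fixed number $L\ge2$ of hidden layers, the risk lies between $cD^8$ and $(\log(1/D))^{-2+o(1)}$. Both exponents are optimal, and no other normalized continuous kernel improves the second one.

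## 1 Introduction

Domain adaptation uses labeled source data to predict on a target domain where labels are scarce or absent. Its main techniques align the two distributions [21], reweight the source [16], or couple the domains in a Gaussian process [6]. The classical theory bounds the target error by the source error plus a discrepancy between the domains [3, 10]. Wu et al. [26] brought these techniques together in a distribution-informed network, which multiplies an ordinary network by a domain-dependent gate. They proposed to measure the shift by the difference between the mean gradients of this network on the two domains. This is a maximum mean discrepancy (MMD) for a gated neural tangent kernel (NTK).

Their thesis is that training dynamics identify the shift that matters. An upper bound cannot establish this, because a large discrepancy might reflect a poor bound and not a hard problem. There is also reason for doubt. A network that learns features need not belong to the Hilbert space of the NTK, and fixed kernels can be exponentially weaker than neural discriminators [11].

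We prove the thesis as an equivalence, after optimizing the gate. Let $D$ be the smallest penalized gradient mismatch that a nonnegative source gate can achieve. If $D$ is small, weighted kernel regression learns every norm-bounded network on the target. If $D$ is large, the remaining mismatch can be turned into a small ReLU network that is nearly undetectable from the source labels and is large on the target. In that case every algorithm fails.

Our results assume inputs on the unit sphere, Gaussian label noise, and known bounds on the shift of the labeling function. No constant depends on the dimension, the width, the sample sizes or the distributions.

- *Criterion:* For norm-bounded networks of any depth, adaptation is possible if and only if $D\to0$. Whenever it is possible, a quadratic program followed by ridge regression achieves it (Theorem 4.2).

- *Sharp Bounds:* With $L\ge2$ hidden layers, $L$ fixed, the minimax risk satisfies
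$$cD^8\le\mathfrak M_L\le(\log(1/D))^{-2+o(1)}\qquad\text{as }D\to0$$
(Theorems 4.4 and 4.7). Neither exponent can be improved. The logarithm is unavoidable for every normalized continuous kernel (Propositions 5.1 and 5.2).

- *Kernel Regime:* If the common labeling function lies in the unit ball of the NTK space, the correct criterion uses signed gates and both bounds become polynomial (Theorem 4.8). The two criteria are different (Proposition 5.3).

Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, Section 5 gives the extremal examples, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Work

### 2.1 Domain Adaptation

Discrepancy bounds [3, 10, 26] give sufficient conditions for adaptation. The impossibility theorems of [4] show that such conditions cannot be dropped in the worst case. They do not show that a given pair with large discrepancy is hard, and this is false for the usual discrepancies [14]. Minimax rates are known for families of pairs that satisfy likelihood-ratio or related conditions [22, 27, 29].

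Two lines of work are closest to ours. For linear models with an ellipsoidal constraint, including kernel balls, the risk of each instance is determined up to constants by a matrix optimization problem [20, 23]. These results do not cover networks with trainable hidden layers. For such networks, Chandrasekaran et al. [7] give efficient tests whose acceptance certifies a small target error. Their tests are guaranteed to accept when the input distributions are equal and satisfy a hypercontractivity or tail condition. To our knowledge, no efficient criterion was known to hold exactly when transfer of such networks is possible.

Our weights are those of kernel mean matching [16, 28], with the variance penalty used for balancing weights [15, 18]. The dual form of these weights [5] and their role in estimating one linear functional [12, 15] are known. We show that the value of this program decides whether an entire nonlinear regression function can be learned.

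### 2.2 Overparameterized Neural Networks

The NTK was introduced in [17], and its MMD was used for two-sample testing in [9]. We use the estimate of its Taylor coefficients due to Chen and Xu [8].

Approximating a norm-bounded network by a kernel function goes back to [13, 30]. For $L$ hidden ReLU layers and error $\varepsilon$, the norm obtained in [13] is $\exp(O_L(\varepsilon^{-L}))$. The bound for Lipschitz networks in [7] depends on the width of the first layer. Our sharp exponent needs norm $\exp(\varepsilon^{-1-o(1)})$ at every width, so we include a proof of this as a lemma. That proof borrows the multilevel idea used for nested expectations [25]. Our examples for the logarithmic bound use moment matching as in [19] and are related to the separations in [11].

## 3 Preliminaries

### 3.1 Notation and Problem Setting

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$ and let $\sigma(t)=t_+=\max(t,0)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the supremum norm on $\mathbb S$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$.

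An *instance* consists of probability measures $P_1,\dots,P_n,Q$ on $\mathbb S$ and numbers $\rho_1,\dots,\rho_n\in[0,2]$. The learner knows $\rho$ and observes
$$x_i\sim P_i,\qquad y_i=f(x_i)+b_i(x_i)+\xi_i,\qquad \xi_i\sim N(0,1),$$
together with unlabeled target inputs $x'_1,\dots,x'_m\sim Q$. All inputs and noise variables are independent. The target function $f$ and the measurable shifts $b_i$ are unknown, and $\|b_i\|_\infty\le\rho_i$.

Covariate shift is the case $P_i=P$, $\rho=0$. A labeled target example has $P_i=Q$ and $\rho_i=0$. Multiple sources and fixed designs are also covered. For a class $\mathcal F$, the minimax risk is
$$\mathfrak M(\mathcal F)=\inf_{\hat f}\ \sup_{f\in\mathcal F,\ b}\ \mathbb E\|\hat f-f\|_Q^2 .$$
The infimum runs over all estimators, including randomized ones and those that know the whole instance.

### 3.2 Network Classes

Define
$$\mathcal N_0=\{x\mapsto v\cdot x+b:|v|+|b|\le1\},\qquad 
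\mathcal N_L=\Big\{\sum_jc_j\sigma(f_j):f_j\in\mathcal N_{L-1},\ \sum_j|c_j|\le1\Big\},$$
with finite sums of any length. These are the ReLU networks with $L$ hidden layers and $\ell_1$-bounded weights. Each class is convex, symmetric and contains the constant $1$.

Let $\mathcal N_\infty$ consist of all $f:\mathbb R^d\to\mathbb R$ with $|f|\le1$ on the unit ball and
$$|f(x)-f(x')|^2\le(x-x')^T\Sigma(x-x')\quad\text{for all }x,x'\in\mathbb R^d, \tag{1}$$
for some $\Sigma\succeq0$ with $\operatorname{tr}\Sigma\le1$ that may depend on $f$. This class contains $F(Wx)$ whenever $\|W\|_F\le1$ and $F$ is a 1-Lipschitz network of any architecture with $F(0)=0$. Moreover,
$$\mathcal N_1\subset\mathcal N_2\subset\cdots\subset\mathcal N_\infty .$$
The inclusions between finite depths follow from $\sigma\circ\sigma=\sigma$. Property (1) follows by induction, with $\Sigma=vv^T$ in $\mathcal N_0$ and $\Sigma=\sum_j|c_j|\Sigma_j$ afterwards. We write $\mathfrak M_L=\mathfrak M(\mathcal N_L)$.

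### 3.3 Neural Tangent Kernel

Gradients are taken in an infinitely wide ReLU network at initialization, with a fixed number $L_0\ge1$ of hidden layers. This depth is unrelated to $L$. Throughout, $c,C>0$ depend only on $L_0$, and $C_L$ may also depend on $L$.

Put $\kappa_0(t)=1-\arccos(t)/\pi$ and $\kappa_1(t)=t\kappa_0(t)+\sqrt{1-t^2}/\pi$. With trainable biases initialized at zero, the NTK satisfies [8]
$$\Theta_0(t)=1+t,\qquad\Theta_l=\kappa_1^{\circ l}+\Theta_{l-1}\cdot(\kappa_0\circ\kappa_1^{\circ(l-1)})+1 .$$
We normalize it as $\kappa(t)=\Theta_{L_0}(t)/\Theta_{L_0}(1)=\sum_ka_kt^k$ and set $\Theta(x,x')=\kappa(x\cdot x')$. Then $\sum_ka_k=1$ and
$$c(k+1)^{-3/2}\le a_k\le C(k+1)^{-3/2}\qquad(k\ge0). \tag{2}$$
The upper bound is [8, Theorem 8]. For the lower bound, note that $\kappa_0$ and $\kappa_1$ have nonnegative coefficients and $\kappa_0(0)=1/2$. Hence $\Theta_{L_0}$ dominates $2^{1-L_0}(1+t)\kappa_0(t)$ coefficientwise, and the arcsine series gives the claim.

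Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$, with norm $\|\cdot\|$. The feature $\phi(x)=\Theta(x,\cdot)$ represents the normalized parameter gradient at $x$ and has norm one.

## 4 A Necessary and Sufficient Condition

### 4.1 Distribution-Informed Discrepancy

A *gate* is a tuple $g=(g_1,\dots,g_n)$ with $g_i\in L^2(P_i)$. Define
$$u_g=\mathbb E_Q\phi-\sum_i\mathbb E_{P_i}[g_i\phi],\qquad V_g=\sum_i\mathbb E_{P_i}g_i^2,\qquad\beta_g=\sum_i\rho_i\,\mathbb E_{P_i}g_i .$$
The norm $\|u_g\|$ is the population form of the discrepancy in [26, Eq. (8)], with gate $ng_i$ on the source and gate $1$ on the target. The term $V_g$ accounts for noise, and $\beta_g$ for shifted labels.

**Definition 4.1.** The *optimized discrepancy* $D\in(0,1]$ of an instance is given by
$$D^2=\min_{g\ge0}\ \|u_g\|^2+V_g+\beta_g^2 . \tag{3}$$

The minimum exists because the objective is continuous and strongly convex on a closed cone. Our algorithm first solves the empirical version of (3), which uses no labels:
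$$\hat D^2=\min_{w\in\mathbb R_+^n}\ \Big\|\frac1m\sum_j\phi(x'_j)-\sum_iw_i\phi(x_i)\Big\|^2+|w|^2+(\rho\cdot w)^2 . \tag{4}$$
With the minimizer $w$ and $\lambda=\hat D+m^{-1/2}$, it then returns
$$\hat f=\arg\min_{h\in\mathcal H}\ \sum_iw_i\big(h(x_i)-y_i\big)^2+\lambda\|h\|^2 . \tag{5}$$
Step (4) is a convex quadratic program and step (5) is an $n\times n$ linear system. There is no tuning parameter, and $L$ is not an input.

**Theorem 4.2.** *Consider any sequence of instances, in arbitrary dimensions, with $m\to\infty$. The following are equivalent.*

1. *$D\to0$.*
2. *$\hat D\to0$ in probability.*
3. *The worst-case risk of the estimator (5) over $\mathcal N_\infty$, and hence over every $\mathcal N_L$, tends to zero.*
4. *$\mathfrak M_L\to0$ for some $L\in\{1,2,\dots,\infty\}$.*

In particular, if some algorithm transfers the networks with one hidden layer, then an efficient algorithm transfers the networks of every depth.

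### 4.2 Necessity

The lower bound starts from the optimality conditions of (3).

**Lemma 4.3.** *Let $g$ minimize (3), and write $u=u_g$ and $\beta=\beta_g$. Then $g_i=(u-\beta\rho_i)_+$ holds $P_i$-almost everywhere, and $\mathbb E_Qu=D^2$.*

The residual $u$ therefore has positive mean on the target, and its positive part is small on the source up to the permitted shifts. Its negative part may be easy to detect, but a further ReLU removes it. This step uses the nonlinearity of the network class.

**Theorem 4.4.** *Every instance satisfies*
$$\mathfrak M_L\ge cD^8\qquad(2\le L\le\infty).$$
*For every $\eta>0$ there is also $\psi(\eta)>0$, independent of the instance, such that $D\ge\eta$ implies $\mathfrak M_1\ge\psi(\eta)$.*

### 4.3 Sufficiency

Let $\Lambda=(\mathbb E\lambda^2)^{1/2}$. The first ingredient is an oracle inequality that does not require $f\in\mathcal H$.

**Lemma 4.5.** *We have $\Lambda\le3(D+m^{-1/2})$. For every bounded measurable $f$, all admissible shifts and every $h\in\mathcal H$, the estimator (5) satisfies*
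$$\mathbb E\|\hat f-f\|_Q^2\le C\Big(\|f-h\|_\infty^2+(1+\|h\|^2)\Lambda\Big).$$

The second ingredient supplies $h$. For $\delta\in(0,2]$, let $\ell=\log(16+1/\delta)$ and
$$\Psi_L(\delta)=\frac{(\log\ell)^{2L-2}}{\ell^2}\quad(L<\infty),\qquad\Psi_\infty(\delta)=\frac{\log\ell}{\ell}.$$

**Lemma 4.6.** *For $1\le L\le\infty$, $f\in\mathcal N_L$ and $\delta\in(0,2]$, there is $h\in\mathcal H$ with $\|h\|\le C\delta^{-1/4}$ and $\|f-h\|_\infty^2\le C_L\Psi_L(\delta)$.*

**Theorem 4.7.** *For every instance and $1\le L\le\infty$, the estimator (5) satisfies*
$$\sup_{f\in\mathcal N_L,\ b}\mathbb E\|\hat f-f\|_Q^2\le C_L\min\big\{\Psi_L(\Lambda),\ \Psi_L(D+m^{-1/2})\big\}.$$
*Consequently $\mathfrak M_L\le C_L\Psi_L(D)$.*

### 4.4 Discussion

#### 4.4.1 Relation to Existing Techniques

The algorithm uses each of the three techniques that [26] connects. Step (4) minimizes a discrepancy, and step (5) reweights the source. The output is also the posterior mean of a Gaussian process with gated kernel $\gamma(x)\Theta(x,x')\gamma(x')$. Here $\gamma=\sqrt{w_i}$ on example $i$ and $\gamma=1$ on test inputs, the observations are $\sqrt{w_i}\,y_i$, and the noise variance is $\lambda$.

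The gate is needed for necessity. If $P_i=(\delta_{e_1}+\delta_{e_2})/2$, $Q=\delta_{e_1}$ and $\rho=0$, the ungated MMD is a positive constant, while $D^2\le2/n$.

#### 4.4.2 Labeling Functions in the Kernel Regime

Let $\mathcal B$ be the unit ball of $\mathcal H$. For $\rho=0$, define $D_\pm$ as in (3) without the constraint $g\ge0$.

**Theorem 4.8.** *Every instance with $\rho=0$ satisfies*
$$D_\pm^2/8\le\mathfrak M(\mathcal B)\le CD_\pm ,$$
*and both exponents are optimal. Risk $C(D_\pm+m^{-1/2})$ is attained by solving (4) over $\mathbb R^n$ and using the positive parts of the weights in (5).*

## 5 Examples

The gap between Theorems 4.4 and 4.7 is wide. The next two results show that both ends occur, up to iterated logarithms at the upper end. All instances in this section have $P_i=P$ and $\rho=0$.

**Proposition 5.1.** *There is a sequence of instances with $D\to0$ and $\mathfrak M_\infty\le CD^8$.*

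**Proposition 5.2.** *For each $d$, let $K_d$ be any continuous positive semidefinite kernel on $\mathbb S$ with $K_d(x,x)\le1$. Define $D_K$ by (3) with this kernel. For every large $k$ there are two instances with $D_K\le2^{1-k}$, the first with $\mathfrak M_1\ge c/k^2$ and the second with $\mathfrak M_\infty\ge c/k$.*

Thus the powers of $\ell$ in $\Psi_L$ and $\Psi_\infty$ are optimal, even among all such kernels.

Functions in $\mathcal B$ can sometimes be extrapolated across a margin that ReLU networks cannot cross.

**Proposition 5.3.** *There is a sequence of instances with $\mathfrak M(\mathcal B)\to0$ and $\mathfrak M_1\ge1/32$. Along it, $D_\pm\to0$ while $D$ stays bounded away from zero.*

**Role of the norm bound.** Let $P$ be uniform on $e_1,\dots,e_r$ and let $Q$ be uniform on $e_{r+1},\dots,e_{2r}$. The constant gate gives $D^2\le2/r+1/n$. So $\mathcal N_\infty$ transfers as $r,n\to\infty$, although the supports are at distance $\sqrt2$. A general 1-Lipschitz function can equal $0$ on the source and $1$ on the target. The trace bound in (1) therefore cannot be replaced by a spectral bound.

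## 6 Conclusion

For norm-bounded networks on the sphere with Gaussian label noise, the gradient discrepancy of [26], optimized over nonnegative gates, decides whether domain adaptation is possible. The criterion needs no labels and is the same at every depth. Whenever it holds, an efficient algorithm succeeds.

**Limitations.** The norm bound and the noise level are fixed, and the bounds $\rho_i$ must be known. The number $D$ decides whether the risk vanishes, but it does not determine the rate on a given instance. We do not analyze joint gradient training of the gate and the network.

## A Appendix

Appendix A.1 collects four auxiliary lemmas. Appendices A.2–A.7 prove the results of Section 4, and A.8–A.10 prove those of Section 5. A bar over a function class denotes its uniform closure on $\mathbb S$. We write $x^{(j)}$ for the $j$-th coordinate of $x$.

### A.1 Auxiliary Lemmas

**Lemma A.1 (two points).** *Let $\mathcal F$ be a class of bounded functions that contains $0$. If $f\in\overline{\mathcal F}$ and $\sum_i\mathbb E_{P_i}(|f|-\rho_i)_+^2\le1$, then $\mathfrak M(\mathcal F)\ge\|f\|_Q^2/8$.*

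*Proof.* First take any $f\in\mathcal F$. Compare the zero function with zero shifts against $f$ with $b_i=-\max(-\rho_i,\min(f,\rho_i))$. The Kullback–Leibler divergence between the two data laws is $\mathrm{KL}=\frac12\sum_i\mathbb E_{P_i}(|f|-\rho_i)_+^2$.

Every estimate satisfies $\|\hat f\|_Q^2+\|\hat f-f\|_Q^2\ge\|f\|_Q^2/2$. Integrating against the minimum of the two laws and using Pinsker's inequality gives
$$\mathfrak M(\mathcal F)\ge\tfrac14\|f\|_Q^2\big(1-\sqrt{\mathrm{KL}/2}\big).$$
The right side is continuous in $f$ for the uniform norm, so the bound extends to $\overline{\mathcal F}$. The hypothesis says $\mathrm{KL}\le1/2$. ∎

**Lemma A.2 (ridge functions).** *If $q\in C^2[-1,1]$ and $|z|\le1$, then $x\mapsto q(z\cdot x)$ belongs to $B(q)\,\overline{\mathcal N_1}$, where $B(q)=|q(-1)|+2|q'(-1)|+2\int_{-1}^1|q''|$. In particular, $B(t^k)\le1+6k$.*

*Proof.* On $[-1,1]$,
$$q(t)=q(-1)+q'(-1)\sigma(t+1)+\int_{-1}^1q''(s)\sigma(t-s)\,ds .$$
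Each function $\sigma(z\cdot x-s)$ with $|s|\le1$ lies in $2\mathcal N_1$, and $\overline{\mathcal N_1}$ is closed, convex and symmetric. ∎

**Lemma A.3 (projection).** *Let $f\in\mathcal N_\infty$, let $k\ge1$ be an integer, and put $k'=\min(k,d)$. There is a $k'\times d$ matrix $\Pi$ with orthonormal rows such that $F(z)=f(\Pi^Tz)$ satisfies*
$$\|f-F\circ\Pi\|_\infty\le k^{-1/2},\qquad|F(z)-F(z')|^2\le\sum_j\alpha_j(z_j-z'_j)^2,$$
*where $\alpha_j\ge0$ and $\sum_j\alpha_j\le1$.*

*Proof.* Take as rows the top $k'$ eigenvectors of $\Sigma$ in (1), with eigenvalues $\alpha_j$. All remaining eigenvalues are at most $1/k$. ∎

**Lemma A.4 (products).** *We have $\|v\cdot x+b\|\le C(|v|+|b|)$. There is $A\ge1$, depending only on $L_0$, such that $\|hh'\|\le A\|h\|\|h'\|$ for all $h,h'\in\mathcal H$. The same holds in the complexification of $\mathcal H$.*

*Proof.* We use two theorems of Aronszajn [1]. If $A^2K-K'$ is a positive semidefinite kernel, then $\|h\|_K\le A\|h\|_{K'}$. Also, $\|hh'\|_{K^2}\le\|h\|_K\|h'\|_K$.

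The first theorem gives $\|1\|\le a_0^{-1/2}$ and $\|v\cdot x\|\le a_1^{-1/2}|v|$. By (2), $a_{k-j}\le Ca_k$ for $j\le k/2$. Hence
$$\sum_{j=0}^ka_ja_{k-j}\le2\sum_{j\le k/2}a_ja_{k-j}\le A^2a_k .$$
So $A^2\kappa-\kappa^2$ has nonnegative coefficients, and $A^2\Theta-\Theta^2$ is positive semidefinite in every dimension. The two theorems now give the product inequality. ∎

### A.2 Proof of Lemma 4.3

By the reproducing property, the $L^2(P_i)$ gradient of the objective in (3) with respect to $g_i$ is $2(g_i-u+\beta\rho_i)$. At the minimizer over the cone $g\ge0$, this gradient is nonnegative almost everywhere and vanishes where $g_i>0$. This gives $g_i=(u-\beta\rho_i)_+$, and hence $g_iu=g_i^2+\beta\rho_ig_i$. Therefore
$$\|u\|^2=\mathbb E_Qu-\sum_i\mathbb E_{P_i}[g_iu]=\mathbb E_Qu-V_g-\beta^2,$$
which says that $\mathbb E_Qu=D^2$. ∎

### A.3 Proof of Theorem 4.4

Let $g,u,\beta$ be as in Lemma 4.3. Since $D\le1$, we have $\|u\|,V_g,\beta\le1$. If $0\le f\le u_+$ on $\mathbb S$, then $(f-\rho_i)_+\le(u-\beta\rho_i)_+=g_i$ almost everywhere. Lemma A.1 thus gives
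$$f\in\overline{\mathcal N_L},\quad0\le f\le u_+\quad\Longrightarrow\quad\mathfrak M_L\ge(\mathbb E_Qf)^2/8 . \tag{6}$$

**Two or more hidden layers.** Put $\mu=Q-\sum_ig_iP_i$, so that $u(x)=\int\kappa(z\cdot x)\,d\mu(z)$. We have
$$\sum_i\mathbb E_{P_i}g_i=1-\langle1,u\rangle\le C .$$
Since $g\ge0$, the total variation of $\mu$ is at most $C$.

Let $u_N$ be obtained from $u$ by truncating $\kappa$ at degree $N\ge1$. By (2), $\|u-u_N\|_\infty\le CN^{-1/2}$. By Lemma A.2, $u_N$ lies in $\overline{\mathcal N_1}$ scaled by
$$C\sum_{k\le N}a_k(1+6k)\le C\sqrt N .$$
Hence there is a constant $C_1$ such that, for each $\delta\in(0,1]$, some $\tilde u\in(C_1/\delta)\mathcal N_1$ satisfies $\|\tilde u-u\|_\infty\le\delta$.

Take $\delta=D^2/4$ and $s=\delta/(C_1+1)$. By convexity, $s(\tilde u-\delta)\in\mathcal N_1$, so
$$f=\sigma\big(s(\tilde u-\delta)\big)\in\mathcal N_2 .$$
On $\mathbb S$ we have $0\le f\le u_+$ and $f\ge s(u-2\delta)$. Lemma 4.3 gives
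$$\mathbb E_Qf\ge\frac{sD^2}{2}=\frac{D^4}{8(C_1+1)}.$$
Now (6) proves $\mathfrak M_L\ge\mathfrak M_2\ge cD^8$.

**One hidden layer.** Suppose $D\ge\eta$. The function $f$ above has $\mathbb E_Qf\ge\gamma$, where $\gamma=\eta^4/(8(C_1+1))$. Apply Lemma A.3 with $k=\lceil64/\gamma^2\rceil$. Let $G$ be the convolution of $(F-\gamma/4)_+\mathbf 1_{\{|z|\le2\}}$ with a fixed smooth probability density supported in the ball of radius $\gamma/8$ of $\mathbb R^{k'}$.

If $x\in\mathbb S$ and $|z-\Pi x|\le\gamma/8$, then $|z|\le2$ and $|F(z)-f(x)|\le\gamma/4$. Therefore
$$(f-\gamma/2)_+\le G\circ\Pi\le f\quad\text{on }\mathbb S .$$
We have $|F|\le3$ on the ball of radius two, and $k'$ takes finitely many values for a given $\gamma$. So $\int(1+|\omega|)^2|\hat G(\omega)|\,d\omega$ is bounded in terms of $\gamma$ alone.

As in [2], Fourier inversion writes $G\circ\Pi$ as a mixture of ridge cosines. A cosine of frequency $\omega$ has $B(q)\le1+2|\omega|+4|\omega|^2$ in Lemma A.2. Thus $G\circ\Pi\in B_\gamma\overline{\mathcal N_1}$ for some $B_\gamma\ge1$ depending only on $\gamma$. Applying (6) to $G\circ\Pi/B_\gamma$ gives $\mathfrak M_1\ge\gamma^2/(32B_\gamma^2)$. ∎

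### A.4 Proof of Lemma 4.5

**Bound on $\Lambda$.** Insert $w_i=g_i(x_i)$ in (4), where $g$ minimizes (3). The random element inside the norm has mean $u_g$ and variance at most $V_g+1/m$. Also $\mathbb E|w|^2=V_g$ and $\mathbb E(\rho\cdot w)^2\le\beta_g^2+4V_g$. Hence
$$\mathbb E\hat D^2\le6D^2+1/m, \tag{7}$$
and $\Lambda\le\sqrt6\,D+2m^{-1/2}$.

**Error on the weighted sample.** From now on, $w$ is the minimizer of (4). It depends only on the inputs. Comparison with the zero vector gives $\hat D\le1$. Moreover,
$$|w|\le\lambda,\qquad\rho\cdot w\le\lambda,\qquad\sum_iw_i\le1+\|1\|\hat D\le C .$$
Put $\Delta=\hat f-h$, $r_i=f(x_i)+b_i(x_i)-h(x_i)$ and $Z=\sum_iw_i\xi_i\phi(x_i)$. The first-order condition of (5) in the direction $\Delta$ reads
$$T:=\sum_iw_i\Delta(x_i)^2+\lambda\|\Delta\|^2=\sum_iw_ir_i\Delta(x_i)+\langle Z-\lambda h,\Delta\rangle .$$
By Cauchy–Schwarz, $T\le\sum_iw_ir_i^2+\|Z-\lambda h\|^2/\lambda$.

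Given the inputs, $Z$ is centered and $\mathbb E_\xi\|Z\|^2=|w|^2\le\lambda^2$. With $\varepsilon=\|f-h\|_\infty$, we have $r_i^2\le2\varepsilon^2+4\rho_i$. Hence
$$\mathbb E_\xi T\le\sum_iw_ir_i^2+(1+\|h\|^2)\lambda\le C\varepsilon^2+(5+\|h\|^2)\lambda . \tag{8}$$

**Error on the target.** Let $\zeta=\|\mathbb E_Q\phi-\frac1m\sum_j\phi(x'_j)\|$, so that $\mathbb E[m\zeta^2]\le1$. By Lemma A.4,
$$\|\Delta\|_Q^2-\sum_iw_i\Delta(x_i)^2=\Big\langle\Delta^2,\ \mathbb E_Q\phi-\sum_iw_i\phi(x_i)\Big\rangle\le A\|\Delta\|^2(\hat D+\zeta). \tag{9}$$
Since $\hat D+\zeta\le(1+\sqrt m\,\zeta)\lambda$, it follows that $\|\Delta\|_Q^2\le A(1+\sqrt m\,\zeta)T$.

Take the expectation over the noise using (8), and then apply Cauchy–Schwarz over the inputs. This gives
$$\mathbb E\|\Delta\|_Q^2\le2A\big(C\varepsilon^2+(5+\|h\|^2)\Lambda\big).$$
Finally, $\|\hat f-f\|_Q^2\le2\|\Delta\|_Q^2+2\varepsilon^2$. ∎

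### A.5 Proof of Lemma 4.6

On the complexification of $\mathcal H$, let $\|h\|_*=\sup_{\|h'\|\le1}\|hh'\|$. By Lemma A.4, $\|h\|/\|1\|\le\|h\|_*\le A\|h\|$. This norm is submultiplicative, and it satisfies
$$\|1\|_*=1,\qquad\|\operatorname{Re}h\|_*\le\|h\|_*,\qquad\|e^h\|_*\le e^{\|h\|_*},\qquad\|v\cdot x+b\|_*\le C(|v|+|b|).$$

**Finite depth.** We claim that there are constants $K_L\ge1$ with the following property. For each $f\in\mathcal N_L$ and each integer $J\ge1$, some real $h$ satisfies
$$\|f-h\|_\infty\le2^{-J},\qquad\|h\|_*\le\exp(K_LJ^{L-1}2^J). \tag{10}$$
Both bounds are preserved by combinations with $\sum_j|c_j|\le1$. It therefore suffices to approximate $\sigma(f)$ for $f\in\mathcal N_{L-1}$.

The function $S(t)=(t+\operatorname{dist}(t,2\mathbb Z))/2$ is 1-Lipschitz and equals $\sigma$ on $[-1,1]$. It has the expansion
$$S(t)=\frac t2+\frac14-\sum_{k\ge1}\gamma_k\cos(\pi kt),$$
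where $\gamma_k=2/(\pi k)^2$ for odd $k$ and $\gamma_k=0$ for even $k$. Thus $\sum_k\gamma_k=1/4$. Let $N=2^J$, and let $S_N$ keep the terms with $k\le N$. Then $|S-S_N|\le2^{-J-2}$ on $\mathbb R$.

For $L=1$, the function $f$ is affine. Then $h=S_N(f)$ has $\|h\|_*\le e^{CN}$, which proves (10).

Let $L\ge2$ and put $K=K_{L-1}(J+2)^{L-2}$. By induction, for $1\le j\le J+2$ there are real $h_j$ with $\|f-h_j\|_\infty\le2^{-j}$ and $\|h_j\|_*\le e^{K2^j}$. Set $h_0=0$ and $\eta_j=h_j-h_{j-1}$. Then
$$\|\eta_j\|_\infty\le3\cdot2^{-j},\qquad\|\eta_j\|_*\le2e^{K2^j},\qquad\|\sigma(f)-S_N(h_{J+2})\|_\infty\le2^{-J-1}.$$

We approximate $e^{\mathrm i\pi kh_{J+2}}=\prod_je^{\mathrm i\pi k\eta_j}$ one factor at a time. Increments with a large norm $\|\cdot\|_*$ are uniformly small, so they need few Taylor terms.

Let $T_r(z)=\sum_{l<r}z^l/l!$. For real $s$ and $r\ge e^2|s|$, we have $|e^{\mathrm is}-T_r(\mathrm is)|\le|s|^r/r!\le e^{-r}$. For $k\le N$, define
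$$r_j=72\cdot2^{J-j}+2J+2,\qquad E_k=\prod_{j=1}^{J+2}T_{r_j}(\mathrm i\pi k\eta_j).$$
Since $3\pi e^2<72$, each factor has uniform error at most $e^{-2J-2}$. The exact factors have modulus one, so
$$\|E_k-e^{\mathrm i\pi kh_{J+2}}\|_\infty\le(1+e^{-2J-2})^{J+2}-1\le2^{-J}.$$
It follows that
$$h=\frac{h_{J+2}}2+\frac14-\sum_{k\le N}\gamma_k\operatorname{Re}E_k$$
is within $2^{-J-1}+2^{-J-2}$ of $\sigma(f)$.

For the norm, $\|T_{r_j}(\mathrm i\pi k\eta_j)\|_*\le e\,(2\pi Ne^{K2^j})^{r_j}$. We have $\sum_jr_j\le C2^J$ and $\sum_jr_j2^j\le CJ2^J$. Therefore
$$\log\|E_k\|_*\le\sum_{j=1}^{J+2}\Big(1+r_j\log(2\pi N)+Kr_j2^j\Big)\le CKJ2^J .$$
This proves (10).

Now choose the largest $J$ with $K_LJ^{L-1}2^J\le\ell/4$. Then $\|h\|\le Ce^{\ell/4}\le C\delta^{-1/4}$. Maximality and $J\le\log_2\ell$ give $2^{-J}\le C_L(\log\ell)^{L-1}/\ell$. If no such $J$ exists, then $\ell\le8K_L$, and $h=0$ works after enlarging $C_L$.

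**The class $\mathcal N_\infty$.** For an integer $N\ge2$, apply Lemma A.3 with $k=N^2$. Clip $F$ to $[-1,1]$, which does not change it on the unit ball. Let $\tau$ be the 4-periodic triangle wave with $\tau(t)=t$ on $[-1,1]$, and put $G(z)=F(\tau(z_1),\dots,\tau(z_{k'}))$. Then $|G|\le1$, $G=F$ on the unit ball, and $G$ satisfies the same weighted Lipschitz bound as $F$.

Convolve $G$ in each coordinate with a Jackson kernel. This is a probability density on $[-2,2]$ that is a trigonometric polynomial of degree at most $N$ and has second moment at most $C/N^2$. The result is the real function
$$G_N(z)=\sum_{\omega\in\{-N,\dots,N\}^{k'}}c_\omega e^{\mathrm i\pi\omega\cdot z/2},\qquad|c_\omega|\le1 .$$
It satisfies $|G-G_N|\le(\sum_j\alpha_jC/N^2)^{1/2}\le C/N$. Every frequency has $|\omega|\le N^2$. So $h=G_N\circ\Pi$ satisfies
$$\|f-h\|_\infty\le C/N,\qquad\|h\|_*\le(2N+1)^{N^2}e^{CN^2}\le e^{C_2N^2\log N}$$
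for a constant $C_2\ge1$. Choose the largest $N\ge2$ with $C_2N^2\log N\le\ell/4$, or take $h=0$ if there is none. Then $\|h\|\le C\delta^{-1/4}$ and $\|f-h\|_\infty^2\le C\log\ell/\ell$. ∎

### A.6 Proofs of Theorems 4.7 and 4.2

Let $\delta$ be either $\Lambda$ or $D+m^{-1/2}$. In both cases $\delta\in(0,2]$ and $\Lambda\le3\delta$. Lemmas 4.5 and 4.6 bound the risk by $C_L\Psi_L(\delta)+C\sqrt\delta$. Since $\sqrt\delta\le C\ell^{-2}\le C\Psi_L(\delta)$, this proves the first claim of Theorem 4.7. An estimator that knows $Q$ can draw any number of unlabeled inputs. Letting $m\to\infty$ gives $\mathfrak M_L\le C_L\Psi_L(D)$.

For Theorem 4.2, statement 1 implies statement 2 by (7). Since $\hat D\le1$, statement 2 gives $\Lambda\to0$, and Theorem 4.7 gives statement 3. Statement 3 implies statement 4 by the definition of $\mathfrak M_L$. Statement 4 gives $\mathfrak M_1\to0$, and Theorem 4.4 then gives statement 1. ∎

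### A.7 Proof of Theorem 4.8

**Lower bound.** Without the sign constraint, the argument of A.2 gives $g_i=u$ almost everywhere and $\mathbb E_Qu=\|u\|^2+V_g=D_\pm^2$. The function $f=u/D_\pm$ therefore satisfies
$$\|f\|\le1,\qquad\sum_i\mathbb E_{P_i}f^2\le1,\qquad\mathbb E_Qf=D_\pm .$$
Lemma A.1 gives $\mathfrak M(\mathcal B)\ge D_\pm^2/8$.

**Upper bound.** Let $v$ minimize (4) over $\mathbb R^n$, define $\hat D$ and $\lambda$ from this minimum, and put $w=v_+$. Inequality (7) holds with $D_\pm$, by the same proof.

Repeat A.4 with $h=f$. Then $r_i=0$ and $|w|\le|v|\le\lambda$, so the first inequality of (8) gives $\mathbb E_\xi T\le2\lambda$. Inequality (9) holds with $v$ in place of $w$, and $\sum_iv_i\Delta(x_i)^2\le\sum_iw_i\Delta(x_i)^2$. Hence the risk is at most $4A\Lambda\le C(D_\pm+m^{-1/2})$. Letting $m\to\infty$ gives the minimax bound.

**Exponents.** If $P_i=Q=\delta_{e_1}$, then $D_\pm^2=1/(n+1)$, and the sample mean has risk $1/n$.

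Next let $P_i=\delta_{e_1}$, $Q=(1-\varepsilon)\delta_{e_1}+\varepsilon\delta_{e_2}$ and $n\ge\varepsilon^{-2}$. The gate $(1-\varepsilon)/n$ gives $D_\pm^2\le2\varepsilon^2$. Lemma A.1 with $f(x)=\sqrt{a_1}\,x^{(2)}$ gives $\mathfrak M(\mathcal B)\ge a_1\varepsilon/8$. ∎

### A.8 Proof of Proposition 5.1

Let $0<\varepsilon\le1/2$, $t=1-\varepsilon$, and $n,d-1\ge\varepsilon^{-2}$. Take $P=\delta_{e_1}$. Let $Q$ be the law of $te_1+\sqrt{1-t^2}\,e_J$, with $J$ uniform on $\{2,\dots,d\}$.

For $f\in\mathcal N_\infty$, property (1) gives
$$\mathbb E_Q(f-f(e_1))^2\le2\varepsilon^2+2\,\mathbb E\Sigma_{JJ}\le4\varepsilon^2 .$$
Predicting the sample mean of the labels thus shows $\mathfrak M_\infty\le5\varepsilon^2$.

Every gated source mean is a multiple of $\phi(e_1)$. Two target inputs have inner product $t^2$ or $1$, so $\|\mathbb E_Q\phi\|^2\ge\kappa(t^2)$. By (2),
$$D^2\ge\kappa(t^2)-\kappa(t)^2=\sum_{j<k}a_ja_k(t^j-t^k)^2\ge a_0(1-e^{-1})^2\sum_{k\ge1/\varepsilon}a_k\ge c\sqrt\varepsilon .$$
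Hence $\mathfrak M_\infty\le CD^8$. As $\varepsilon\to0$, Theorem 4.4 gives $D\to0$. ∎

### A.9 Proof of Proposition 5.2

**Lifting.** Let $\nu$ be a signed measure on the ball of radius $1/2$ in $\mathbb R^p$. Its *lift* $\tilde\nu$ to dimension $d=p+r$ is its image under $z\mapsto(z,\sqrt{1-|z|^2}\,e_J)$, averaged over $J\in\{1,\dots,r\}$. Lifted points with different indices $J$ have inner product $z\cdot z'$. So, for any measurable $R:[-1,1]\to[-1,1]$,
$$\iint R(x\cdot x')\,d\tilde\nu\,d\tilde\nu\le\iint R(z\cdot z')\,d\nu\,d\nu+\frac{2\|\nu\|_{\rm TV}^2}{r}. \tag{11}$$

**Matching moments defeats every kernel.** Let $P^0,Q^0$ be probability measures on that ball with equal moments up to degree $k$, and put $\nu=Q^0-P^0$. Averaging $K_d$ over the orthogonal group gives a continuous positive semidefinite kernel $R(x\cdot x')$ with $R(1)\le1$.

By Schoenberg's theorem [24], $R$ is a nonnegative combination of normalized Gegenbauer polynomials. Laplace's integral for these polynomials gives
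$$R(t)=\sum_{l\ge0}c_l\,\mathbb E\big(t+\mathrm is\sqrt{1-t^2}\big)^l,\qquad c_l\ge0,\quad\sum_lc_l\le1,$$
where $s$ is a coordinate of a uniform point on the unit sphere of $\mathbb R^{d-1}$.

Let $|t|\le1/4$. The difference $|(t+\mathrm is\sqrt{1-t^2})^l-t^l|$ is at most $l2^{1-l}|s|\le|s|$ if $|s|\le1/4$, and at most $2\le8|s|$ otherwise. Hence $|R(t)-\sum_lc_lt^l|\le8/\sqrt{d-1}$.

The integral $\iint(z\cdot z')^l\,d\nu\,d\nu$ vanishes for $l\le k$ and is at most $4^{-k}$ for $l>k$. By (11), some orthogonal image of the lifted pair has squared $K_d$-MMD at most
$$4^{-k}+\frac{32}{\sqrt{d-1}}+\frac8r .$$
Use the gate $g_i=1/n$ and take $r$ and $n$ large. This gives $D_K\le2^{1-k}$. The classes $\mathcal N_L$ are invariant under orthogonal maps, so it remains to bound the risk of the lifted pair from below.

**First instance.** Let $p=1$, $a=1/(8k)$ and $I=\{t:a\le|t|\le1/2\}$. Let $q$ be a polynomial of degree at most $k$, and let $M$ be the maximum of $|q|$ on $[-1/2,1/2]$. Bernstein's inequality gives $|q'|\le4kM$ on $[-a,a]$. Thus $M\le\max_I|q|+M/2$, and $|q(0)|\le2\max_I|q|$.

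By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ on $I$, of total variation at most $2$, with $\int q\,d\tau=q(0)$ for all such $q$. Its total mass is one, so $Z=\tau_+(I)\in[1,3/2]$. The probability measures
$$P^0=\tau_+/Z,\qquad Q^0=(\delta_0+\tau_-)/Z$$
have equal moments up to degree $k$. The network
$$f(x)=\tfrac15\big(\sigma(x^{(1)}+a)-2\sigma(x^{(1)})+\sigma(x^{(1)}-a)\big)\in\mathcal N_1$$
vanishes on the source and equals $a/5$ with target probability at least $2/3$. Lemma A.1 gives $\mathfrak M_1\ge c/k^2$.

**Second instance.** Let $p=10k$. The binary entropy of $1/10$ is below $0.47$. By the Gilbert–Varshamov bound, for large $k$ there is a binary linear code of length $p$, dimension $p/2$ and minimum distance greater than $k$. Let $\mathcal C$ be its dual, embedded in the cube $\{\pm1/(2\sqrt p)\}^p$. Any $k$ coordinates of a uniform point of $\mathcal C$ are independent and uniform. So the uniform laws $P^0$ on $\mathcal C$ and $Q^0$ on the cube have equal moments up to degree $k$.

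At most $2^{p/2+0.47p}\le2^{p-1}$ points of the cube are within Hamming distance $k$ of $\mathcal C$. The others are at Euclidean distance at least $10^{-1/2}$ from $\mathcal C$. Consider
$$f(x)=p^{-1/2}\operatorname{dist}\big((x^{(1)},\dots,x^{(p)}),\mathcal C\big).$$
It lies in $\mathcal N_\infty$, with $\Sigma$ equal to $1/p$ times the coordinate projection. It vanishes on the source and has $\|f\|_Q^2\ge1/(20p)$. Lemma A.1 gives $\mathfrak M_\infty\ge c/k$. ∎

### A.10 Proof of Proposition 5.3

Let $P$ and $Q$ be the lifts of $P^0=\mathrm{Unif}[-1/2,0]$ and $Q^0=\delta_{1/2}$. The network $\sigma(x^{(1)})$ vanishes on the source and equals $1/2$ on the target. Lemma A.1 gives $\mathfrak M_1\ge1/32$. By Theorem 4.7, $D$ is then bounded away from zero.

Put $\chi(t)=(\sqrt{a_l}\,t^l)_{l\ge0}\in\ell_2$. The vectors $\int\chi q\,dP^0$, with $q\in L^2(P^0)$, are dense in $\ell_2$. Indeed, if $(c_l)$ is orthogonal to all of them, the power series $\sum_lc_l\sqrt{a_l}\,t^l$ vanishes on $[-1/2,0]$. Since every $a_l$ is positive, all $c_l$ vanish.

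Given $\varepsilon>0$, we may therefore choose $q$ such that $\nu=Q^0-qP^0$ satisfies
$$\iint\kappa(tt')\,d\nu\,d\nu=\Big\|\int\chi\,d\nu\Big\|_{\ell_2}^2\le\varepsilon .$$
With the signed gate $g_i(x)=q(x^{(1)})/n$, inequality (11) gives
$$D_\pm^2\le\varepsilon+\frac{2\|\nu\|_{\rm TV}^2}{r}+\frac{\mathbb E_{P^0}q^2}{n}\le3\varepsilon$$
for large $r$ and $n$. Letting $\varepsilon\to0$ and applying Theorem 4.8 gives $\mathfrak M(\mathcal B)\to0$. ∎
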